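# Time and Space for Lexicographically Farthest Size-Constrained Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear-space graph embedding algorithm of Asano et al. first clusters $n$ objects by Kruskal's rule, refusing every merge that would create a cluster of more than $M$ objects. This step takes $O(n^3)$ time. With ties broken in a fixed way, its output is the *lexicographically farthest* partition: it maximizes the smallest inter-cluster dissimilarity, then the second smallest, and so on. We ask how much time and space this partition requires when each dissimilarity can be evaluated in constant time.

We compute it deterministically in $O(n^2\log M)$ time using $O(n)$ words. For $4\le M\le n/\log^3 n$, we show that every randomized algorithm with write-only output that uses $T$ evaluations and $S\ge\log n$ bits of memory has $TS=\Omega(n^3)$, even on metric inputs. In this range, our time–space product is therefore optimal up to logarithmic factors. In contrast, a partition that maximizes only the smallest inter-cluster dissimilarity can be listed in $O(n^2\log M)$ expected time using $O(M)$ words.

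## 1 Introduction

Consider $n$ objects whose dissimilarities $\delta_{i,j}$ are too numerous to store but can each be computed in constant time. To embed such objects in a low-dimensional space, Asano et al. [2] divide them into $O(\sqrt n)$ clusters of size $O(\sqrt n)$ and treat one cluster at a time. The clusters come from a procedure that we call the *capped Kruskal process*. It starts from singletons and visits the pairs by increasing dissimilarity. At each pair it merges the two clusters concerned, unless together they hold more than $M$ objects. Their linear-space implementation takes $O(n^3)$ time, which is the source of the cubic term in their bound for the embedding.

Asano et al. prove that the resulting partition is *farthest*, meaning that its smallest inter-cluster dissimilarity is as large as possible. This property is settled when the first merge is refused, and it can say very little. If $M+1$ objects are closer to one another than any other pair, a farthest partition may distribute all the remaining objects arbitrarily. The process does more: it optimizes the whole sorted list of inter-cluster dissimilarities lexicographically.

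What does this stronger guarantee cost? In particular, is cubic time the price of linear space, and is linear space needed at all?

### Contribution

We give three results. Dissimilarities are accessed only by evaluating them, ties are broken by the indices of the objects, and the output is write-only.

First, the exact output of the capped Kruskal process can be computed deterministically in $O(n^2\log M)$ time using $O(n)$ words (Theorem 4.6). Thus linear space suffices to match the time needed to store and sort all the dissimilarities. The difficulty is that adding one object to a cluster can forbid pairs at every object of that cluster. We group the permitted pairs into complete bipartite graphs so that each pair changes its group only $O(\log M)$ times.

Second, for $4\le M\le n/\log^3n$, any randomized algorithm for this partition that uses $T$ evaluations and $S\ge\log n$ bits has $TS=\Omega(n^3)$ (Theorem 5.4). The algorithm may list the clusters, or label the objects by the smallest member of their cluster, in whatever order it likes. Near-quadratic time thus requires near-linear space. The proof simulates Boolean circuits by refused merges, which also shows that the problem is P-complete for every fixed $M\ge4$.

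Third, this need for space comes from the lexicographic guarantee. A size-constrained partition that is merely farthest can be listed in $O(n^2\log M)$ expected time using $O(M)$ words (Theorem 6.1). For $M=2\lfloor\sqrt n\rfloor$, the value used in the experiments of [2], this is $O(\sqrt n)$ words. With that many words of $O(\log n)$ bits, the lexicographically farthest partition needs $\Omega(n^{5/2}/\log n)$ time.

### Organization

Section 2 discusses earlier work, and Section 3 characterizes the partition. Section 4 gives the linear-space algorithm and Section 5 the lower bound. Section 6 treats partitions that are only farthest. Section 7 lists open problems.

## 2 Related Work

### 2.1 Clustering with Size Constraints

Kruskal's rule with a capacity test is a classical heuristic in network design [10]. Asano et al. [2] prove the farthest property and give the $O(n^3)$ bound in linear space. We know of no later improvement of that bound. Laber and Murtinho [11] observe that the smallest inter-cluster dissimilarity does not capture the behaviour of ordinary single linkage. They propose a stronger criterion and study its approximability under lower bounds on the cluster sizes.

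### 2.2 Agglomerative Clustering in Linear Space

Without a size constraint, Prim's algorithm gives single linkage in $O(n^2)$ time and linear space. This approach fails here, because after a refusal the process uses pairs outside the minimum spanning tree.

Eppstein [6] maintains a closest pair under an arbitrary distance function in linear space and $O(n\log^2n)$ amortized time per update. Chan [5] reduces the update time to $O(n)$. These structures give near-quadratic clustering algorithms when the distance between two clusters can be computed from short summaries. Our clusters have no such summaries. Applying Chan's structure directly, and reinserting all objects of each new cluster, takes $O(n^2M)$ time, which is $O(n^{5/2})$ in the setting of [2]. For a different linkage, Gowda et al. [8] obtain $O(n^2t)$ time with $O(n^2/t)$ space, which is cubic time in linear space.

### 2.3 Lower Bounds

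We use the method of Borodin and Cook [4] for problems with many outputs. Abrahamson [1] applied it to matrix–vector products, and Santhi and Vardy [14] related such bounds to the minimum distance of codes. What we add is a way to realize such a product as a clustering of linearly many objects in which each input bit takes linear time to find. This relies on Spielman's codes [15].

Miyano [13] proved P-completeness for many lexicographically first subgraph problems. Bateni et al. [3] gave evidence that average linkage is hard to parallelize.

## 3 Lexicographically Farthest Partitions

The objects are $1,\dots,n$, the dissimilarities are symmetric, and $M$ is an integer with $2\le M<n$. Logarithms are binary. A word holds an integer of $O(\log n)$ bits or one dissimilarity. Our algorithms only compare dissimilarities.

Order the pairs by dissimilarity, break ties by indices, and denote this order by $\prec$. A partition is *admissible* if no cluster has more than $M$ objects. A pair is *inner* if its objects share a cluster.

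Given two different partitions, consider the first pair that is inner in exactly one of them. We call that partition *lexicographically farther* than the other. For distinct dissimilarities, this amounts to comparing the increasing lists of inter-cluster dissimilarities, padded with $\infty$.

**Lemma 3.1** *The output of the capped Kruskal process is lexicographically farther than every other admissible partition.*

**Proof:** Let $\mathcal P$ be the output and $\mathcal Q$ another admissible partition. Suppose that the first pair $e$ on which they differ is inner in $\mathcal Q$. Then the process refused $e$, so at that moment $e$ joined clusters $X$ and $Y$ with $|X|+|Y|>M$. Each of $X$ and $Y$ is connected by earlier pairs that are inner in $\mathcal P$, and hence in $\mathcal Q$. So $X\cup Y$ lies in one cluster of $\mathcal Q$, a contradiction. □

In [2] there is a second parameter $m$ with $2m\le M$, and at most one cluster may have $m$ or fewer objects. The output satisfies this automatically, since two such clusters would have been merged.

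During the process, call a pair *feasible* if it joins two different clusters of total size at most $M$. A pair that is infeasible stays infeasible. We may therefore run the process by repeatedly merging along the first feasible pair.

## 4 A Near-Quadratic Algorithm in Linear Space

### 4.1 Closest Pairs

Let $R$ and $B$ be initially empty sets of red and blue items, each item occupying $O(1)$ words. An *update* inserts or deletes an item. A *closest pair* minimizes a given function $f$ on $R\times B$ with totally ordered values. A *step* is a word operation or an evaluation of $f$. The following result is due to Chan [5]. We include a proof for completeness.

**Lemma 4.1** *If $|R|,|B|\le q$ at all times, then updates can be supported in $O(q)$ amortized steps using $O(q)$ words, so that a closest pair can be reported in $O(q)$ time without evaluating $f$.*

**Proof:** Assume more generally that $|R|\le p\le q$. If $p\le1000$, recompute the closest pair after every update. Otherwise, work in rounds of $L=\lceil p/100\rceil$ updates.

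At the start of a round, all blue items are declared *active*. Each red item in turn is given a pointer to its closest active item, if there is one, and stores the value of $f$. A red item is also given such a pointer when it is inserted or when its target is deleted. A blue item is *retired* for the rest of the round when it receives its 100th pointer of the round. Pointers to it remain in place. A blue item inserted during the round is retired at once.

The active set only shrinks within a round. Hence the stored pointers account for all pairs whose blue item is active. We keep the retired items and the red items in a recursive structure with the colours exchanged. A closest pair is found by scanning the values stored at all levels.

A round creates at most $p+100L\le200L$ pointers, at $O(q)$ steps each. It retires at most $3L\le p/30$ items. So the recursive structure has size bounds $(p/30,p)$, and each round causes at most $7L$ updates to it. We charge an incomplete round to its predecessor. A first round with $u$ updates creates at most $100u$ pointers and retires at most $2u$ items. Thus there are at most 14 recursive updates per update, amortized. The amortized cost is
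$$O\Big(q+\sum_{i\ge1}14^i\,p/30^{i-1}\Big)=O(q).$$
The space is also a geometric sum. □

We need a version in which the cost of an update depends only on the opposite set. Define the *price* of a red update to be the current value of $|B|$, and that of a blue update to be $|R|$.

**Lemma 4.2** *A sequence of $u$ updates of total price $P$ can be processed with $O(u+P)$ word operations and $O(P)$ evaluations of $f$. At all times the space is $O(1+|R|+|B|)$, and a closest pair can be reported within the same time bound without evaluating $f$.*

**Proof:** While one set is empty, we store only the lists of items. Otherwise we work in phases. A phase that starts with $|R|=x$ and $|B|=y$ ends as soon as $|R|\notin[x/2,2x]$ or $|B|\notin[y/2,2y]$.

Let $q=\min(x,y)$. Allocate $\lceil2x/q\rceil$ red chunks and $\lceil2y/q\rceil$ blue chunks of $q$ slots each, and keep every item in a slot of its colour. For each red chunk and each blue chunk, keep one structure from Lemma 4.1. There are $O(xy/q^2)$ structures. They occupy $O(xy/q)=O(x+y)$ words and are filled in $O(xy)$ steps. A red update affects $O(y/q)$ of them, so it costs $O(y)=O(|B|)$ amortized steps. Blue updates are symmetric.

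It remains to pay for starting the phases. A completed phase contains more than $x/2$ red updates or more than $y/2$ blue updates. Its total price is therefore at least $xy/4$, which pays for a phase that follows immediately. Any other phase starts with an insertion into an empty set, and the price of that insertion equals the new value of $|R||B|$. □

### 4.2 Loose Pairs

Call a cluster $C$ *small* if $|C|\le M/2$ and *large* otherwise. Its *key* is
$$\kappa(C)=\begin{cases}|C|&\text{if $C$ is small,}\\ M+1-|C|&\text{if $C$ is large,}\end{cases}$$
and its *rank* is $\lfloor\log\kappa(C)\rfloor$. In both cases $1\le\kappa(C)\le|C|$.

Two small clusters can always merge, and two large clusters never can. A small cluster $X$ can merge with a large cluster $Y$ exactly when $\kappa(X)<\kappa(Y)$. A feasible pair is *tight* if it joins a small and a large cluster of equal rank. All other feasible pairs are *loose*.

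Each cluster has a name and a linked list of its objects. When $X$ and $Y$ merge and $|X|\ge|Y|$, the new cluster takes the name of $X$, and the list of $Y$ is appended to that of $X$.

**Lemma 4.3** *The first loose pair can be found initially and after every merge in $O(n^2\log M)$ total time using $O(n)$ words.*

**Proof:** The *record* of an object consists of its index and the name, type (small or large) and rank of its cluster. Two records determine whether their objects form a loose pair. We store every record in both colours in one structure from Lemma 4.1. The value of $f$ is the pair itself, ordered by $\prec$, if the pair is loose, and $\infty$ otherwise. After a merge we replace the records that have changed.

The name in a record changes at most $\log M$ times, since each change at least doubles the size of the cluster. The type changes at most once. The rank only increases while the cluster is small, and only decreases while it is large. So there are $O(n\log M)$ updates, each costing $O(n)$ amortized time. □

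### 4.3 Tight Pairs

For a positive integer $z$, let $\lambda(z)$ be the largest power of two dividing $z$. For every $z\le M$ that is not a power of two, define two sets of objects:

- $R_z$ is the union of the small clusters with key in $[z-\lambda(z),\,z)$;
- $B_z$ is the union of the large clusters with key in $[z,\,z+\lambda(z))$.

We call these sets *sides*, and say that $R_z$ and $B_z$ are *opposite*.

**Lemma 4.4** *The sides have the following properties.*

*(a) A cluster of rank $b$ lies in at most $b$ sides, and each of them has $\lfloor\log z\rfloor=b$.*

*(b) The products $R_z\times B_z$ partition the set of tight pairs.*

*(c) During the whole process, each ordered pair of objects enters or leaves such a product $O(\log M)$ times.*

**Proof:** The interval $[z-\lambda(z),z+\lambda(z))$ is an aligned dyadic interval with midpoint $z$. If $z$ is not a power of two and $b=\lfloor\log z\rfloor$, then this interval lies in $[2^b,2^{b+1})$. A key in that range lies in one such interval for each of $\lambda=1,2,\dots,2^{b-1}$. This proves (a).

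Let $1\le s<r$ be integers. The condition
$$z-\lambda(z)\le s<z\le r<z+\lambda(z)\tag{1}$$
says that $z$ is the only multiple of $\lambda(z)$ in $(s,r]$. Such a $z$ is the unique maximizer of $\lambda$ on $(s,r]$. Conversely, a maximizer satisfies (1), because $z\pm\lambda(z)$ are multiples of $2\lambda(z)$. So exactly one $z$ satisfies (1). If $\lfloor\log s\rfloor=\lfloor\log r\rfloor$, then $(s,r]$ contains no power of two. Hence every tight pair lies in exactly one product. By (a), every pair in a product is tight. This proves (b).

Fix $(i,j)$. The times at which this pair is feasible, with $i$ in a small cluster and $j$ in a large one, form an interval. During that interval, the key $s$ of the cluster of $i$ never decreases and the key $r$ of the cluster of $j$ never increases. Thus $(s,r]$ shrinks, and whenever the solution $z$ of (1) changes, $\lambda(z)$ strictly decreases. This happens at most $\log M$ times, which proves (c). □

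We keep one structure $D_z$ from Lemma 4.2 for every $z$. Storing individual objects in these structures could take $\Theta(n\log M)$ words, so we store groups of objects instead.

Cut the list of a cluster of rank $b\ge1$ into consecutive *blocks* of $b$ objects, where the last block may be shorter. A block is described by its first object and its length. The red and blue items of $D_z$ are the blocks of the clusters in $R_z$ and $B_z$, respectively. The value of $f$ on two blocks is the first pair of objects between them, and it takes $O(b^2)$ time to evaluate. Each cluster keeps references to its items.

A cluster $C$ of rank $b$ has $|C|\ge2^b\ge b$, so it has at most $2|C|/b$ blocks. By Lemma 4.4(a), it contributes at most $2|C|$ items in total. Hence all the structures together occupy $O(n)$ words. Discarded memory is reclaimed by compaction whenever it exceeds $n$ words, at constant amortized cost per word.

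If the opposite side contains $w$ objects, it has at most $2w/b$ blocks. By Lemma 4.2, inserting or deleting one block then takes amortized time
$$O(1+bw).\tag{2}$$

When $X$ and $Y$ merge into $C$, with $|X|\ge|Y|$, we proceed as follows.

1. Delete the blocks of $Y$ from all its sides. Delete the blocks of $X$ from those of its sides that will not contain $C$.
2. Insert the blocks of $C$ into each of its sides that did not contain $X$.
3. In each side that contained $X$ and now contains $C$, delete the last block of $X$ and insert the blocks of $C$ from that position on.

Step 3 is valid because $X$ and $C$ then have the same rank, so all their earlier blocks agree.

**Lemma 4.5** *These updates take $O(n^2\log M)$ time over all merges.*

**Proof:** The cluster $Y$ is small and $|C|\ge2|Y|$. So $C$ is large or has greater rank than $Y$. In particular, no side of $Y$ is a side of $C$.

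By (2), deleting or inserting a whole cluster $A$ in Step 1 or 2 costs $O(|A|+|A|w)$, where $w$ is the current size of the opposite side. Step 3 updates at most $|Y|/b+3$ blocks per side, at cost $O(M+|Y|w+bw)$.

The terms $|A|w$ and $|Y|w$ count pairs that leave or enter $R_z\times B_z$. A pair counted in Step 1 belonged to the product before the merge and does not afterwards. For Steps 2 and 3 the reverse holds. No such change is counted twice. By Lemma 4.4(c), these terms sum to $O(n^2\log M)$.

By Lemma 4.4(b), the sides opposite to those containing $C$ are disjoint. So the terms $bw$ sum to $O(n\log M)$ per merge. The remaining terms, together with the work of finding the sides and cutting the blocks, are $O(M\log M)$ per merge. There are fewer than $n$ merges. □

The first feasible pair is the earliest among the first loose pair and the closest pairs of the structures $D_z$. Reading all of these takes $O(n)$ time per merge. We have proved the following.

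**Theorem 4.6** *Given $n$ objects whose dissimilarities can be evaluated in constant time, and $2\le M<n$, the lexicographically farthest admissible partition can be computed deterministically in $O(n^2\log M)$ time using $O(n)$ words. The algorithm performs exactly the merges of the capped Kruskal process, in the same order.*

The remaining steps of the embedding algorithm in [2, Section 4] take $O(n^{3/2}t)$ time and linear space, where $t$ bounds the number of iterations of its numerical solver.

**Corollary 4.7** *For constant-time dissimilarities and constant embedding dimension, the embedding of [2, Theorem 4.1] can be computed in $O(n^2\log n+n^{3/2}t)$ time and $O(n)$ space.*

## 5 A Time–Space Lower Bound

In this section an algorithm has $S\ge\log n$ bits of working memory, registers included. It may evaluate dissimilarities in any order and as often as it likes, and only evaluations count as time. It prints the partition on a write-only stream in one of two formats:

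- as a *list* of clusters, one after another, with any order of the clusters and of their members; or
- as *labels*, that is, the pairs ($i$, smallest object in the cluster of $i$) in any order.

### 5.1 Simulating a Circuit

We use circuits of the following form. A gate reads one or two wires and produces one or two wires, with at most three wires in all. Each produced wire carries the NOR of the wires read. Every wire is read at most once, and the outputs are not read. Negation, copying and every binary Boolean operation take $O(1)$ such gates. So any circuit of bounded fan-in and fan-out can be put in this form, with size and depth growing by constant factors.

Let $M\ge4$ and $g=\lfloor(M-1)/3\rfloor$, so that $g\ge M/6$. Take a circuit with $N$ input wires. Divide its gates into a sequence of *batches* of at most $g$ gates, so that a wire produced by a gate is read only in a later batch.

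Create one object for each wire, and $2N$ further objects called *probes*. Divide the probes into batches of at most $g$, and place these before the batches of gates. For every batch create one *hub* and $M-1$ *fillers*. The hubs receive the smallest indices. Add unused objects, if necessary, to bring the total to $n$.

The *schedule* goes through the batches in order and lists the following pairs for each.

1. For each gate, all pairs consisting of a wire it reads and a wire it produces.
2. All pairs consisting of the hub and a wire read by the batch, or of the hub and a probe of the batch.
3. All pairs consisting of the hub and one of its fillers.

An input $x\in\{0,1\}^N$ is encoded with the help of an injection $\pi$ from the input wires to the probes. The pair $\{a,\pi(a)\}$ is *marked* if $x_a=0$. Marked pairs have dissimilarity $n^2$, the $t$-th scheduled pair has dissimilarity $n^2+t$, and all other pairs have dissimilarity $2n^2$. All values lie in $[n^2,2n^2]$, so they form a metric.

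**Lemma 5.1** *In the output of the capped Kruskal process, an output wire lies in the cluster of the hub of the batch producing it if its value is 0. Its cluster contains no hub if its value is 1.*

**Proof:** Call a cluster *full* if it has $M$ objects. A full cluster never changes. We show by induction that after each batch:

- the hubs processed so far lie in full clusters; and
- every wire that has been produced but not yet read is a singleton if its value is 1, and lies with the hub of its producing batch if its value is 0.

Here the input wire $a$ counts as produced by the batch of $\pi(a)$.

The marked pairs come first and are disjoint, so all are merged. In a batch of probes, the hub then collects its probes and the input wires attached to them. This makes at most $1+2g\le M$ objects, and the fillers complete the cluster. Input wires of value 1 remain singletons.

Now consider a batch of gates. A read wire of value 0 lies in a full cluster, so all its pairs are refused. If a gate reads only zeros, the wires it produces stay singletons, as their value 1 requires. Otherwise, part 1 of the schedule joins the produced wires and the read wires of value 1 into a cluster of at most three objects. Part 2 joins all these clusters to the hub, which is possible because $1+3g\le M$. Part 3 makes the cluster of the hub full. This completes the induction.

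At the end of the schedule every hub lies in a full cluster, so the remaining pairs add nothing to the cluster of any hub. □

**Corollary 5.2** *For every fixed $M\ge4$, and for $M=2\lfloor\sqrt n\rfloor$, it is P-complete to decide from the dissimilarity matrix whether two given objects share a cluster of the lexicographically farthest admissible partition.*

**Proof:** The problem is in P by Lemma 3.1. For hardness, reduce from the circuit value problem [12], using one gate per batch in topological order. A circuit with $w$ wires needs $O(wM)$ objects, so $n=O(w^2)$ suffices in both cases. The construction takes logarithmic space. □

### 5.2 A Hard Distribution

We use the following theorem of Spielman [15]. There are constants $K,\gamma>0$ such that for every $k$ there is a $k\times N$ matrix $G$ over $\mathbb F_2$, with $k\le N\le Kk$, that has two properties:

- for every nonzero $u\in\mathbb F_2^k$, the vector $uG$ has at least $h=\lceil\gamma N\rceil$ nonzero entries;
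- the map $u\mapsto uG$ is computed by a circuit of XOR gates with $O(k)$ wires and depth $O(\log k)$.

The message lengths in [15] grow geometrically. The other values of $k$ are obtained by setting surplus message bits to zero.

An entry of $G$ is the parity of the number of paths from the corresponding input to the corresponding output. Reversing all wires therefore gives a circuit for $x\mapsto y=Gx$. Replacing large fan-in and fan-out by balanced trees, we obtain a circuit in the form of Section 5.1 with $O(k)$ gates and depth $O(\log^2k)$.

Form the batches from gates of equal depth. There are $O(k/g+\log^2k)$ batches, so the construction needs $O(k+M\log^2k)$ objects. If $M\le n/\log^3n$ and $n$ is large, we can take $k=\lfloor\alpha n\rfloor$ for an absolute constant $\alpha>0$. Then $k$, $N$ and $h$ are all $\Theta(n)$.

Choose $x$ and $\pi$ independently and uniformly at random, and put $Q=\lfloor hN/6\rfloor=\Theta(n^2)$.

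**Lemma 5.3** *Consider a decision tree that evaluates at most $Q$ dissimilarities and then claims values for some coordinates of $y$. The probability that it claims at least $\ell$ distinct coordinates, all correctly, is at most $2^{-h}+2^{-\ell}$.*

**Proof:** Call an evaluation of a pair $\{a,\pi(a)\}$ a *hit*. We may assume that the tree never repeats an evaluation, and that it is also told which evaluations are hits. The answer to any other evaluation does not depend on $x$ or $\pi$.

First fix $x$. The positions of the first $h$ hits in the sequence of evaluations determine all answers up to the last of these hits. They therefore determine the values of $\pi$ on $h$ particular input wires. A random injection into $2N$ probes takes $h$ prescribed values with probability at most $N^{-h}$. So the probability of at least $h$ hits is at most
$$\binom Qh N^{-h}\le\Big(\frac{eQ}{hN}\Big)^h\le2^{-h}.$$

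Now fix $\pi$ instead, and condition on reaching a particular leaf with fewer than $h$ hits. This fixes the bits $x_a$ that were hit and leaves the others uniform and independent. Deleting fewer than $h$ columns from $G$ leaves a matrix of rank $k$, because no nonzero combination of rows is supported on those columns. Hence $y$ is conditionally uniform on $\mathbb F_2^k$, and $\ell$ claims are all correct with probability at most $2^{-\ell}$. □

**Theorem 5.4** *Let $n$ be sufficiently large and $4\le M\le n/\log^3n$. Suppose that a randomized algorithm uses $S\ge\log n$ bits and at most $T$ evaluations. Suppose that on every metric input, with probability at least $1/2$, it prints the lexicographically farthest admissible partition as a list or as labels. Then $TS=\Omega(n^3)$, with a constant independent of $M$.*

**Proof:** We may let the algorithm use a separate random string after each number of evaluations. By averaging, we fix all these strings so that it is correct with probability at least $1/2$ over $(x,\pi)$. By Lemma 5.1, a correct output determines $y$. Since $2^{-h}+2^{-k}<1/2$, Lemma 5.3 gives $T>Q$. We may also assume that $T\le n^3$.

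Cut the computation into $r=\lceil T/Q\rceil\le2T/Q$ stages of at most $Q$ evaluations each. In a correct run, some stage prints the entries of at least $\ell=\lceil k/r\rceil$ distinct output wires.

The label of an output wire reveals its value, because the hubs have the smallest indices. In the list format, the text printed in a stage shows which of its clusters contain a hub, except possibly for the first and the last cluster. Two additional bits supply this information.

Thus a stage number, a memory state at the start of that stage, and two bits define a decision tree as in Lemma 5.3. (A branch that does not finish the stage claims nothing.) Whenever the algorithm is correct, one of these at most $4r2^S$ trees claims at least $\ell$ coordinates, all correctly. Therefore
$$\tfrac12\le4r\,2^S\,(2^{-h}+2^{-\ell}),$$
and so $\min(h,\ell)\le S+\log r+4=O(S)$.

If $h\le\ell$, then $S=\Omega(n)$ and $TS>QS=\Omega(n^3)$. Otherwise $S=\Omega(k/r)=\Omega(kQ/T)$, and again $TS=\Omega(n^3)$. □

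The bound also holds for the expected number of evaluations of an algorithm that is always correct, as we see by stopping it at twice that number. On dissimilarities of $O(\log n)$ bits, such as those used above, Theorem 4.6 has $TS=O(n^3\log n\log M)$.

## 6 Farthest Partitions in Sublinear Space

We return to the problem as posed in [2]. Given $m$ with $2\le2m\le M<n$, we want an admissible partition with at most one cluster of $m$ or fewer objects whose smallest inter-cluster dissimilarity is as large as possible.

Let $e^*$ be the first pair such that the graph of pairs $\preceq e^*$ has a component with more than $M$ objects. Call this component $H$. Every admissible partition splits $H$, so it has an inter-cluster pair $\preceq e^*$. Call the components of the graph of pairs $\prec e^*$ *cells*. Each cell has at most $M$ objects, and every admissible partition that splits no cell is farthest.

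It suffices to produce the cells one at a time. A cell with more than $m$ objects is printed as a cluster. Any other cell is added to a buffer. As soon as the buffer holds more than $m$ objects, and hence at most $2m$, it is printed and emptied. What remains at the end forms the last cluster. With linear space, a minimum spanning tree gives the cells in $O(n^2)$ time. To use less space, we let one randomly chosen leader report each cell. This idea is familiar from permuting in place [7].

**Searches.** A *search from $v$* runs Prim's algorithm from $v$, under the order $\prec$, until its tree has $M+1$ objects. When the tree has $j$ objects, we retain only the $M+1-j$ outside objects nearest to it, each with its first pair to the tree.

After adding an object $u$, we scan the pairs at $u$ and recompute the retained objects. This is correct because an object that must now be retained either has its first pair at $u$ or was already retained. We keep the tree and the retained objects sorted by index, so they can be consulted during the scan. We collect candidates in an array of length $2M$ and prune it by linear-time selection, preserving the order, whenever it fills. So each added object costs $O(n)$ time, and a search uses $O(M)$ words.

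**Priorities.** Choose a prime $p\in(n,2n]$ and a uniformly random polynomial $\varphi$ of degree at most 4 over $\mathbb F_p=\{0,\dots,p-1\}$. The *priority* of $v$ is $(\varphi(v),v)$, compared lexicographically. We abandon a search from $v$ as soon as it adds an object of smaller priority.

We bound the length of a search by a moment argument, as in min-wise hashing [9]. Fix $j$ objects other than $v$, and condition on $\varphi(v)=a$. The number $Z$ of these objects with $\varphi$-value below $a$ is a sum of 4-wise independent indicators, with mean $\mu=ja/p$. For $\mu\ge1$,
$$\Pr[Z=0]\le\frac{\mathbb E(Z-\mu)^4}{\mu^4}\le\frac{\mu+3\mu^2}{\mu^4}\le\frac4{\mu^2}.$$
Averaging over $a$ shows that $v$ has smaller priority than all $j$ objects with probability $O(1/j)$. The order in which Prim's algorithm adds objects does not depend on $\varphi$. So a search adds $O(\log M)$ objects in expectation.

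**Two passes.** In the first pass we search from every object. For a search that is not abandoned, let $\theta(v)$ be the $\prec$-largest pair in its tree. The tree has $M+1$ objects, so $\theta(v)\succeq e^*$. The search from the object of smallest priority in $H$ uses only pairs $\preceq e^*$ and stays inside $H$, so it is not abandoned. Hence $e^*$ is the minimum of the values $\theta(v)$.

In the second pass we search from every object again, but stop when the next pair is $\succeq e^*$. A search that is not abandoned has then found the cell of $v$. This happens exactly when $v$ has the smallest priority in its cell, so each cell is produced once. We obtain the following.

**Theorem 6.1** *For constant-time dissimilarities and $2\le2m\le M<n$, a farthest admissible partition with at most one cluster of $m$ or fewer objects can be listed in $O(n^2\log M)$ expected time using $O(M)$ words. The output is always correct.*

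## 7 Conclusions and Future Work

The clustering step of Asano et al. can be carried out exactly in near-quadratic time and linear space. For $4\le M\le n/\log^3n$, no algorithm improves the product of the two by more than logarithmic factors. The property for which the step was introduced, being farthest, can be had in near-quadratic expected time with only enough memory for one cluster.

Several questions remain. Can the factor $\log M$ be removed from Theorem 4.6? Does a similar bound hold when the objects carry real weights and the cap applies to total weight? Does Theorem 5.4 hold for $M=2$, where the process is greedy matching and our gates are not available? Finally, we have not optimized constants or run experiments, and it would be useful to know whether a simplified version of the algorithm is competitive in practice.
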